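# High Dimensional Single Index Models with Missing Outcomes: The Computational Price of an Unknown Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of an $s$-sparse direction $\beta\in\mathbb R^p$ in a single index model with Gaussian covariates, an unknown link and an outcome that is missing at random. If the propensity score (PS) is known and bounded below, and the outcome is correlated with the index, a weighted Lasso succeeds with order $s\log p$ observations. We determine what is possible when *nothing* is assumed about the form of the PS.

The answer is governed by an integer $k^*$, the *selection exponent*, which depends on the link and on the strength of selection allowed. We construct a polynomial time estimator that attains the complete data rate $\sqrt{s(\log p)/n}$ once $n\gtrsim s^{k^*}\log p$. It needs no PS model, and positivity can be dropped unless the link has a large flat part. Conversely, for noisy outcomes and $p\ge s^{2+\alpha}$, no statistical query algorithm with polynomially many queries succeeds when $k^*\ge2$ and $n=o(s^{k^*})$. A parallel bound holds for low degree tests. Exhaustive search always succeeds with order $s\log p$ observations. The exponent equals one for monotone links and can jump at an explicit level of overlap. It can be arbitrarily large even when the PS lies in $[0.99,1]$ and the weighted Lasso would succeed if given the PS.

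## 1. Introduction

Many observational studies record numerous covariates for every subject but the outcome for only some, and the chance of recording it depends on the covariates. The usual remedy is *double robustness*: one models both the propensity score (PS) and the outcome regression (OR), and one correct model is enough. The OR half of this guarantee presumes that a correct model can be *fitted* to the complete cases, whose covariate distribution has been distorted in an unknown way. For generalized linear models the fit is a convex program. For semi-parametric models, fast algorithms often rely on the shape of the covariate distribution.

Chakrabortty, Lu, Cai and Li (2019), henceforth CLCL, meet this difficulty in single index models (SIMs), which they use both as targets and as OR models. With Gaussian covariates, the linear projection of the outcome is proportional to the index (Li and Duan, 1989). Selection destroys this proportionality. The two Lasso type index estimators in Section 5.2 of CLCL therefore require either elliptically symmetric complete cases or a correct PS model. The second option makes the OR fit depend on the model it is meant to insure against. CLCL also leave open the sharp rate of estimation under a wrong PS model (their Section 7 and Appendix A).

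Suppose, then, that the SIM is correct and the PS is arbitrary. We determine how many observations an efficient method needs, and what rate it can reach.

### 1.1. Problem Setup and the Basic Assumptions

We observe $n$ independent copies of $(T,TY,X)$, where $X\in\mathbb R^p$, $Y\in\mathbb R$, and $T\in\{0,1\}$ indicates that $Y$ is recorded. Throughout, $p\ge\max(2,\log n)$. Fix $\Lambda\ge1$ and $0\le\delta\le q\le1$ with $q>0$.

**Assumption 1.1** (The model).

(a) *Design:* $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[\Lambda^{-1},\Lambda]$.

(b) *Single index:* $P(Y\le y\mid X)=F(y\mid Z)$, where $Z=\beta^\top X/\nu$, $\nu^2=\beta^\top\Sigma\beta$, $\|\beta\|_2=1$ and $\|\beta\|_0\le s$.

(c) *Selection:* $T$ and $Y$ are independent given $X$. The PS $\pi(X)=P(T=1\mid X)$ is *any* measurable function with $\pi\ge\delta$ and $E\pi(X)\ge q$.

The *link* $F$ is unknown and stays fixed as $n,p,s,\Sigma,\beta$ and $\pi$ vary. Let $g(z)=E(Y\mid Z=z)$.

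**Assumption 1.2** (The link).

(a) $g$ is Lipschitz and $\sup_z\operatorname{Var}(Y\mid Z=z)<\infty$.

(b) Either $\delta>0$ and $g$ is not constant, or $P\{g'(Z)=0\}<q$.

The case $q=\delta>0$ is the usual positivity condition. The case $\delta=0$ allows deterministic selection on an unknown set. Part (b) prevents all complete cases from falling where $g$ is flat. For recovering $\beta$, it suffices that Assumption 1.2 hold after a known one-to-one transformation of $Y$.

### 1.2. The Selection Exponent

Let $H_j$ be the monic Hermite polynomial of degree $j$.

**Definition 1.1** (Masks and the selection exponent). Let $U,W$ be independent $N(0,1)$ variables, let $|\rho|<1$, put $Z=\rho U+\sqrt{1-\rho^2}\,W$, and draw $Y$ from $F(\cdot\mid Z)$. A *mask of order $k$* is a pair $(\rho,w)$, with $w:\mathbb R^2\to[\delta,1]$ and $Ew(U,W)\ge q$, such that
$$
E\{w(U,W)H_j(W)\mid U,Y\}=0\quad\text{a.s., for } j=1,\dots,k. \tag{1.1}
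$$
The *selection exponent* $k^*=k^*(F,\delta,q)$ is the least $k\ge1$ for which no mask of order $k$ exists.

Here $U$ represents the part of the index already found, and $W$ the part still hidden. A mask is a selection rule under which $W$ has Gaussian moments up to order $k$, given $U$ and whatever is observed of the outcome. The definition involves only two Gaussian variables, although the PS may depend on all $p$ covariates.

### 1.3. Related Literature and Summary of Contributions

For complete Gaussian data, Plan and Vershynin (2016) turned the Li–Duan identity into rates for the Lasso. Damian et al. (2024) showed that the computational difficulty of a general link is governed by its *generative exponent*, the least $j\ge1$ with $E\{H_j(Z)\mid Y\}\ne0$. Chen et al. (2025) treated sparse indices. These results do not cover our problem. The complete cases are not Gaussian, and $(T,TY)$ need not depend on $X$ through any low dimensional projection.

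For non-elliptical designs, Yang, Balasubramanian and Liu (2017) require the design density to be known. The estimators of Alquier and Biau (2013) and Radchenko (2015) come without polynomial time guarantees. Isotonic algorithms (Kakade et al., 2011; Dai et al., 2022) need a monotone link, and the sparse guarantee of Dai et al. is of order $n^{-1/3}$. Computational gaps caused by truncation or nonignorable missingness appear in Diakonikolas et al. (2024) and Verchand et al. (2026), for other estimation problems.

We borrow several ideas. Conditioning on directions already found and then using moments to find new ones comes from multi-index learning (Diakonikolas et al., 2025; Damian, Lee and Bruna, 2025). Our refinement step combines pairwise differencing (Ahn and Powell, 1993) with hard thresholding at a relaxed sparsity level (Jain, Tewari and Kar, 2014). The passage from matching moments to lower bounds follows Feldman et al. (2017), Diakonikolas, Kane and Stewart (2017) and Damian et al. (2024).

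**Main contributions.** We show that the masks of Definition 1.1 are the *only* obstruction created by an arbitrary PS.

(i) *Estimation.* A polynomial time estimator attains the complete data rate once $n\gtrsim s^{k^*}\log p$ (Theorem 3.1). Under positivity the rate carries over to the projection parameter of CLCL (Theorem 3.2). This answers their question on sharp rates for single index ORs with Gaussian covariates.

(ii) *Lower bounds.* The power $k^*$ cannot be reduced for statistical query algorithms or low degree tests (Theorem 4.1).

(iii) *The exponent.* It is always finite and equals one for monotone links, but arbitrarily mild selection can make it arbitrarily large (Theorem 5.1).

**Organization.** Section 2 constructs the estimator and Section 3 gives its rates. Section 4 contains the lower bounds, Section 5 studies the exponent, and Section 6 concludes. All proofs are in Appendices A–F.

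## 2. Estimation Strategy: A Propensity-Free Approach Based on Moment Search and Pairwise Differencing

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and set
$$
d(u)=\min(\|u-\beta\|,\|u+\beta\|),\qquad \epsilon_n=\sqrt{s(\log p)/n}.
$$
The inputs of the estimator are $s$, an order $k$ and an integer resolution $M\ge2$. Constants $c,C>0$ depend only on $(F,\delta,q,\Lambda,k)$ unless stated otherwise, and $C_M$ may also depend on $M$.

Let $\bar s=M^6s$. For $z\in\mathbb R^p$, let $z^\flat$ keep the $\bar s$ entries largest in absolute value, and let $\mathcal P(z)=z^\flat/\|z^\flat\|$, with $\mathcal P(0)=e_1$. We use three finite sets:

- $\mathcal G_M=\{i2^{-M}:i\in\mathbb Z,\ |i|\le4^M\}$;
- $\mathcal I_M$, the dyadic intervals in $[-M,M)$ with length between $2^{-M}$ and $1$;
- $\mathcal F_M$, the $\mathcal G_M$-valued functions that vanish outside $[-M,M)$ and are constant on dyadic intervals of length $2^{-M}$.

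### 2.1. Identification Without the Propensity Score

We attach three observable quantities to a trial unit vector $u$. The lemmas below hold under Assumptions 1.1–1.2, uniformly in $p,\Sigma,\beta$ and $\pi$.

**Moment tensors.** Let $R=X-E(X\mid u^\top X)$, and let $\widetilde R$ be an independent copy. The $j$th Wick power of $R$ is $\mathcal W_j=E\{(R+\mathrm i\widetilde R)^{\otimes j}\mid R\}$. Thus $\mathcal W_1=R$ and $\mathcal W_2=RR^\top-E(RR^\top)$. Define
$$
A_{j,a,b}(u)=E\big[T\,1\{u^\top X\le a,\ Y\le b\}\,\mathcal W_j\big].
$$

**Lemma 2.1** (Signal away from the truth).

(a) $\|A_{j,a,b}(u)\|^2\le j!\Lambda^j$, and contracting any index of $A_{j,a,b}(u)$ with $u$ gives zero.

(b) Let $k\ge k^*$ and $\eta>0$. There are $c_\eta>0$ and $M_\eta$ such that, whenever $|\langle u,\beta\rangle|\le1-\eta$,
$$
\max_{1\le j\le k}\ \max_{a,b\in\mathcal G_{M_\eta}}|\langle A_{j,a,b}(u),\beta^{\otimes j}\rangle|\ge c_\eta .
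$$

Selection can add spurious components to these tensors. By (b) it cannot cancel the signal, and by (a) it can add only boundedly many large components.

**Pairwise differences.** Cut an interval $I$ of length $h\le1$ into $m$ equal cells. For two independent observations, write $X_1\sim X_2$ if $u^\top X_1$ and $u^\top X_2$ lie in the same cell. Define
$$
G_{I,m}(u)=mh^{-2}\,E\big[1\{X_1\sim X_2\}\,T_1T_2\,(Y_1-Y_2)(X_1-X_2)\big].
$$

**Lemma 2.2** (Drift near the truth).

(a) $\|G_{I,m}(u)\|\le C\{d(u)+1/m\}$ for all $I,m,u$.

(b) There are constants $\eta_0>0$ and $M_1$ with the following property. For every $(\Sigma,\beta,\pi)$ there are $I\in\mathcal I_{M_1}$ and $\iota\in\{-1,1\}$ such that, for all $m$ and all unit $u$ with $\|\beta-u\|\le\eta_0$,
$$
\iota\,\langle G_{I,m}(u),\beta-u\rangle\ge c\|\beta-u\|^2-C\|\beta-u\|/m .
$$

**Prediction scores.** Let
$$
S(u)=\min_{\phi\in\mathcal F_M}E[T\{\phi(u^\top X)^2-2Y\phi(u^\top X)\}].
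$$
By ignorability, $S(u)$ differs by a constant from
$$
\mathcal E(u)=\min_{\phi\in\mathcal F_M}E[T\{\phi(u^\top X)-g(Z)\}^2].
$$

**Lemma 2.3** (Screening).

(a) $\mathcal E(u)\le C\{d(u)^2+2^{-M}\}$.

(b) For every $\eta>0$ there is $c_\eta>0$ such that $E[T\{\phi(u^\top X)-g(Z)\}^2]\ge c_\eta$ for all measurable $\phi$ whenever $|\langle u,\beta\rangle|\le1-\eta$.

### 2.2. The Estimator and Its Implementation

Each step below uses one third of the data, and each round within a step uses a fresh batch. Every expectation is estimated by the median of $B=\lceil8\log(3pQ)\rceil$ block estimates, where $Q$ bounds the number of scalars estimated in that step.

For $G_{I,m}$ we take $m$ to be the block size, and use the U-statistic over all pairs in a block. For the other expectations we use block averages. Each entry of $A_{j,a,b}(u)$ is a fixed polynomial in $1/E(u^\top X)^2$ and in moments $E(\xi\zeta)$. Here $\xi$ is $1$ or $T1\{u^\top X\le a,Y\le b\}$, and $\zeta$ is a product of at most $k\vee2$ factors, each a coordinate of $X$ or $u^\top X$. We plug in estimates of these moments.

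**Step 1 (search).** Start with the list $\{e_1,-e_1\}$ and perform $M^2$ rounds with equal batches. In each round, for every $u$ listed at its start, every $j\le k$ and all $a,b\in\mathcal G_M$:

1. Estimate $A_{j,a,b}(u)$, and set to zero all entries of absolute value at most $2\lambda_j$, where $\lambda_j=M^{-4}s^{-j/2}$.
2. Arrange the result as a $p\times p^{j-1}$ matrix $\widetilde A$.
3. For each of its $M$ leading left singular vectors $v$ (all of them, if there are fewer), add both vectors $\mathcal P\{u\pm M^{-1}(v-\langle u,v\rangle u)\}$ to the list.

**Step 2 (refinement).** Let $\gamma=1-M^{-2}$, and let $N$ be the least integer with $\gamma^N\le\epsilon_n$. For every listed $u_0$, every $I\in\mathcal I_M$ and both signs $\iota$, compute
$$
u_t=\mathcal P\{u_{t-1}+\iota M^{-1}\widehat G_{I,m_t}(u_{t-1})\},\qquad t=1,\dots,N.
$$
Round $t$ uses $n_t=\lfloor(n/3)(1-\gamma)\gamma^{N-t}\rfloor$ observations, in blocks of size $m_t=\lfloor n_t/B\rfloor$. Call the resulting vectors $u_N$ the *candidates*.

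**Step 3 (selection).** Keep the candidates whose estimated score $\widehat S$ is within $3/M$ of the smallest. Among them, let $\widehat\beta$ minimize
$$
\Gamma(u)=\max_{I\in\mathcal I_M}\ \max_{|J|\le2\bar s}\|\{\widehat G_{I,m}(u)\}_J\|,
$$
where $J$ ranges over sets of coordinates.

All list sizes are bounded in terms of $(M,k)$ alone. For fixed $(M,k)$, the procedure therefore takes time polynomial in $n$ and $p$. It is never given $\pi$, $F$ or $\Sigma$.

For comparison we also consider an *exhaustive version*. It replaces Step 1 by minimizing $\widehat S$ over a $(1/M)$-net of the $s$-sparse unit vectors, of size at most $(3Mp)^s$, and lists the minimizer and its negative.

## 3. The Main Results: Convergence Rates Under an Arbitrary Propensity Score

### 3.1. Recovering the Index

**Theorem 3.1** (The complete data rate without a PS model). *Let Assumptions 1.1–1.2 hold and let $k\ge k^*$. There is $M_0=M_0(F,\delta,q,\Lambda,k)$ such that the following hold for every $M\ge M_0$, uniformly in $n,p,s,\Sigma,\beta$ and $\pi$.*

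*(a) If $n\ge C_M\,s^k\log p$, then with probability at least $1-1/p$,*
$$
d(\widehat\beta)\le C_M\sqrt{\frac{s\log p}{n}} .
$$

*(b) The exhaustive version satisfies the same bound as soon as $n\ge C_M\,s\log p$.*

**Remark 3.1** (Optimality of the rate). The exponent affects the sample size at which the guarantee begins, but not the rate. For $Y=g(Z)+N(0,1)$, $\Sigma=I$ and $\pi\equiv1$, the Kullback–Leibler divergence between two indices is at most $Cn\|\beta_1-\beta_2\|^2$. The usual Fano argument then gives a lower bound of order $\sqrt{s\log(p/s)/n}$. No smoothness of $\pi$, or of $E(X\mid Z,T=1)$, is used in Theorem 3.1.

### 3.2. The Projection Parameter

For the squared loss, the target of CLCL is $\theta_0=\arg\min_{(a,b)}E(Y-a-b^\top X)^2$. Here it equals
$$
\theta_0=\big(EY,\ \nu^{-2}E(Y\beta^\top X)\,\beta\big).
$$
Split the data into three equal parts. Compute $\widehat\beta$ on the first, and put $\widehat U=\widehat\beta^\top X$. On the second, let $\widehat f$ be the complete case mean of $Y$ within cells of $\widehat U$ of width
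$$
b_n=\sqrt{(s\log p+\log^2n)/n},
$$
with value zero on cells containing no complete case. With $\mathbb P_n$ the average over the third part, set
$$
\widehat\theta=\Big(\mathbb P_n\widehat f(\widehat U),\ \ \widehat\beta\;\mathbb P_n\{\widehat U\widehat f(\widehat U)\}\big/\mathbb P_n\widehat U^2\Big).
$$

**Theorem 3.2** (Rate for $\theta_0$). *Under the conditions of Theorem 3.1(a), if $\delta>0$, then $\|\widehat\theta-\theta_0\|=O_P(b_n)$, uniformly in $\Sigma,\beta$ and $\pi$.*

**Remark 3.2.** When $s\log p\gtrsim\log^2n$, this is the rate that CLCL obtain with *both* models correct. Under a wrong PS model, their bound contains $\sqrt s$ times the nonparametric rate of a kernel smoother. It also presupposes a consistent estimator of the index.

## 4. Computational Lower Bounds: Optimality of the Selection Exponent

A *statistical query* (SQ) algorithm with sample size $n$ (Kearns, 1998) adaptively chooses $[-1,1]$-valued functions $\psi$ of one observation. For each, it receives a number within $n^{-1/2}$ of $E\psi$. The algorithm may be randomized. We exclude noiseless outcomes, for which queries can test exact equalities.

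**Assumption 4.1** (Noise). For every $r\ge1$ there is a measure $\mu_r$ of total mass at most $Ce^{Cr^2}$ such that $F(dy\mid z)\le\mu_r(dy)$ for all $|z|\le r$.

This holds if $Y$ takes finitely many values, or if $Y$ is $g(Z)$ plus independent Gaussian noise.

Let $2\le k\le k^*$, and let $(\rho,w)$ be any mask of order $k-1$. Draw $v$ uniformly from the unit vectors having $s-1$ equal positive entries and all other entries zero, including the first. Let $P_v$ be the law of one observation when
$$
\Sigma=I,\qquad \beta=\beta_v=\rho e_1+\sqrt{1-\rho^2}\,v,\qquad \pi(x)=w(e_1^\top x,v^\top x).
$$
Each $P_v$ satisfies Assumption 1.1. The law of $V=(e_1^\top X,T,TY)$ does not depend on $v$. Under the reference law $P_0$, $V$ has this law and the other covariates are independent standard normals, independent of $V$.

**Theorem 4.1** (Lower bounds). *Let Assumption 4.1 hold, and let $p\ge s^{2+\alpha}$ for a fixed $\alpha>0$. There are $c,C>0$, depending also on $\alpha$ and the mask, such that the following hold for all integers $s,\ell\ge C$ and $1\le n\le c(s/\ell)^k$.*

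*(a) Suppose an SQ algorithm with sample size $n$ makes at most $p^{c\ell}$ queries and returns a unit vector $\widetilde\beta$. Then for some $v$, and some valid answers under $P_v$, $d(\widetilde\beta)\ge c$ with probability at least $1/2$.*

*(b) Let $\bar E$ denote expectation for $n$ observations from $P_v$, averaged over $v$. Let $\Phi$ be a polynomial of degree at most $\ell$ in the covariates other than the first, whose coefficients are square integrable functions of $V_1,\dots,V_n$. Then*
$$
|\bar E\Phi-E_0\Phi|\le p^{-c}(\operatorname{Var}_0\Phi)^{1/2}.
$$

**Remark 4.1** (The exponent is exact). If $n=o(s^{k^*})$, we may let $\ell\to\infty$. Polynomially many queries then do not suffice, even if $F$, $\rho$ and $w$ are known. When $E(ZY)\ne0$, the same obstruction applies to $\theta_0$.

In the other direction, Step 1 followed by minimization of $\widehat S$ recovers $\beta$ to any fixed accuracy. It uses only expectations known to within a small multiple of $s^{-k^*/2}$. After truncating the Gaussian monomials, it is an SQ algorithm with sample size $s^{k^*}\operatorname{polylog}(s)$.

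## 5. The Selection Exponent: Properties and Examples

**Theorem 5.1** (Behavior of the exponent). *Parts (a) and (b) hold under Assumption 1.2. In (c) and (d), take $q=\delta>0$.*

*(a) $k^*$ is finite. For $\delta=1$ it equals the generative exponent.*

*(b) If $g$ has at most $j$ monotone pieces, then $k^*\le j$. In particular, $k^*=1$ for monotone $g$.*

*(c) Let $Y=\min\{1,\max(Z,-2Z)\}+N(0,1)$, with independent noise. Then $E(ZY)\ne0$, and*
$$
k^*=1\ \text{ if }\delta>1/4,\qquad k^*=2\ \text{ if }\delta\le1/4 .
$$

*(d) There is an absolute constant $c_0>0$ with the following property. For every $\delta<1$ and every $j$, some link with $Y\in\{-1,1\}$ satisfies Assumption 1.2, has $|E(ZY)|\ge c_0(1-\delta)$, and admits a mask of order $j$ with $\rho=0$ and $w$ a function of $Z$ alone. In particular, $k^*>j$.*

**Remark 5.1** (A computational role for the PS). Take $\delta=0.99$ and $j=99$ in (d), with $\Sigma=I$.

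- Given the PS, one may threshold the average of $TYX/\pi(X)$, whose mean is $E(ZY)\beta$. Order $s\log p$ observations suffice.
- Without the PS, order $s\log p$ observations still suffice for exhaustive search.
- Without the PS, efficient SQ algorithms need order $s^{100}$ observations.

The last statement holds even though both nuisance functions are SIMs with known links. Robins and Ritov (1997) showed that the PS can be statistically indispensable when the OR is unrestricted. Here the OR is simple and the PS does not affect the minimax rate, yet knowing it changes the computational sample complexity by an arbitrary power of $s$.

## 6. Discussion

For Gaussian SIMs, a correct outcome model protects against every ignorable selection mechanism in our class, at the complete data rate. An efficient method needs about $s^{k^*}$ observations before this protection begins. For monotone links it needs no more, in order, than with complete data.

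The results have limits. The lower bounds concern SQ algorithms and low degree tests, not all polynomial time algorithms. The constants come partly from compactness and may be very large, so the estimator establishes what is achievable and is not yet a practical procedure. Non-Gaussian covariates before selection, adaptation to $s$, and confidence intervals without a PS model remain open.

## Appendix A: Technical Tools

**Medians.** The median of $B$ independent copies of a statistic with variance at most $\sigma^2$ lies within $2\sigma$ of its mean with probability at least $1-e^{-B/8}$. This follows from the inequalities of Chebyshev and Hoeffding.

**Informative complete cases.** Let $\mathcal Z_\kappa=\{z:|z|\le1/\kappa,\ |g'(z)|\ge\kappa\}$. Then
$$
P(T=1,Z\in\mathcal Z_\kappa)\ge\max\{\delta P(Z\in\mathcal Z_\kappa),\ q-P(Z\notin\mathcal Z_\kappa)\}.
$$
By Assumption 1.2(b), there is therefore $\kappa>0$ such that, for every admissible PS,
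$$
P(T=1,\ Z\in\mathcal Z_\kappa)\ge\kappa. \tag{A.1}
$$

**Conditional variances.** For a unit vector $u$ and any $x$,
$$
\operatorname{Var}(x^\top X\mid u^\top X)=\min_t(x-tu)^\top\Sigma(x-tu)\ge(\|x\|^2-\langle x,u\rangle^2)/\Lambda. \tag{A.2}
$$
In particular, if $|\langle u,\beta\rangle|\le1-\eta$, the correlation $\rho$ of $u^\top X$ and $Z$ satisfies $1-\rho^2\ge\eta/\Lambda^2$.

**Thresholding.** Let $J$ be the union of the support of $\beta$ and the coordinates kept in $z^\flat$. Then
$$
\|\mathcal P(z)-\beta\|\le\|z^\flat\|^{-1/2}\,(1+2M^{-3})\,\|(z-\beta)_J\|. \tag{A.3}
$$
To see this, note that at most $s$ coordinates of $J$ are discarded. If any are, each is no larger in absolute value than the kept coordinates outside the support of $\beta$, which number at least $\bar s-s$. Hence
$$
\|z_J-z^\flat\|\le\{s/(\bar s-s)\}^{1/2}\|(z-\beta)_J\|\le2M^{-3}\|(z-\beta)_J\|.
$$
Now use the triangle inequality and the identity $\|x-\beta\|^2=(\|x\|-1)^2+\|x\|\,\big\|x/\|x\|-\beta\big\|^2$ with $x=z^\flat$.

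## Appendix B: Proofs of Lemmas 2.1–2.3

### B.1. Proof of Lemma 2.1

We use two standard facts about Wick powers (Janson, 1997, Chapter 3). First, $\langle\mathcal W_j,x^{\otimes j}\rangle=\tau^jH_j(x^\top R/\tau)$, where $\tau^2=\operatorname{Var}(x^\top R)$. Second, $E\langle\mathcal W_j,A\rangle^2\le j!\,\|\operatorname{Cov}R\|_{\rm op}^j\|A\|^2$ for every tensor $A$.

For $A=A_{j,a,b}(u)$, the second fact gives $\|A\|^2\le E|\langle\mathcal W_j,A\rangle|\le(j!\Lambda^j)^{1/2}\|A\|$. Contraction with $u$ vanishes because $u^\top R=u^\top\widetilde R=0$. This proves (a).

For (b), put $\nu_u^2=u^\top\Sigma u$ and $U=u^\top X/\nu_u$, and write $Z=\rho U+\sqrt{1-\rho^2}\,W$. Then $\beta^\top R=\tau W$, with $\tau^2\ge\eta/\Lambda$ by (A.2). The function $w=E\{\pi(X)\mid U,Z\}$ takes values in $[\delta,1]$ and has mean at least $q$. By ignorability,
$$
\langle A_{j,a,b}(u),\beta^{\otimes j}\rangle=\tau^j\iint w(x,z)\,1\{x\le a/\nu_u\}\,F(b\mid z)\,H_j\Big(\frac{z-\rho x}{\sqrt{1-\rho^2}}\Big)\varphi_\rho(x,z)\,dx\,dz, \tag{B.1}
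$$
where $\varphi_\rho$ is the standard bivariate normal density with correlation $\rho$.

Suppose (b) fails. Then for each $m$ there is an instance in which (B.1) is below $1/m$ in absolute value for all $j\le k$ and $a,b\in\mathcal G_m$. Pass to a subsequence along which $\rho$ converges in $(-1,1)$, $\nu_u$ converges in $(0,\infty)$, and $w$ converges weak-$*$ in $L_\infty(\mathbb R^2)$.

The factor multiplying $w$ in the integrand converges in $L_1(\mathbb R^2)$ by dominated convergence, and so does $\varphi_\rho$. The limiting $w$ therefore takes values in $[\delta,1]$, has mean at least $q$, and makes the integral vanish for all $j\le k$ and all dyadic $a,b$. The corresponding quadrants form a $\pi$-system that generates $\sigma(U,Y)$ and exhausts the space. So (1.1) holds, which contradicts $k\ge k^*$. ∎

### B.2. Proof of Lemma 2.2

Put $f(t)=g(t/\nu)$, so that $E(Y\mid X)=f(\beta^\top X)$ and $|f'|\le C$. Let $D=X_1-X_2$ and $E^\circ\Phi=mh^{-2}E[1\{X_1\sim X_2\}\Phi]$.

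Every cell has probability at most $Ch/m$. Given values of $u^\top X_1$ and $u^\top X_2$ in a common cell, $x^\top D$ is Gaussian, with mean and standard deviation bounded by $C\|x\|$. Hence, for $\Phi\ge0$,
$$
E^\circ1\le C,\qquad E^\circ(x^\top D)^2\le C\|x\|^2,\qquad E^\circ\Phi(X_1)\le Ch^{-1}E[1\{u^\top X\in I\}\Phi(X)]. \tag{B.2}
$$
By ignorability,
$$
G_{I,m}(u)=E^\circ[T_1T_2\{f(\beta^\top X_1)-f(\beta^\top X_2)\}D].
$$
For either sign, the term in braces is bounded by $C\{|(\beta\pm u)^\top D|+1/m\}$. Part (a) follows from (B.2) and Cauchy–Schwarz.

For (b), let $\varepsilon>0$ be a constant to be fixed at the end. No constant $c,C$ below depends on $\varepsilon$ or $h$.

*Choosing the interval.* By (A.1), after decreasing $\kappa$, there is a constant integer $K$ such that $\mathcal Z=\{t\in[-K,K):|f'(t)|\ge\kappa\}$ satisfies $P(T=1,\beta^\top X\in\mathcal Z)\ge\kappa$. Partition $[-K,K)$ into dyadic intervals of length $h$, and let $\mu_I$ be the average of $f'$ on $I$. Then
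$$
\omega(h):=\sum_I\int_I|f'-\mu_I|\le2\sup_{|t|\le h}\int_{-K}^K|f'(x+t)-f'(x)|\,dx .
$$
This tends to zero with $h$, uniformly in $\nu\in[\Lambda^{-1/2},\Lambda^{1/2}]$, by continuity of translation in $L_1$.

The intervals with $\int_I|f'-\mu_I|>\varepsilon h$ have total length at most $\omega(h)/\varepsilon$. The part of $\mathcal Z$ lying in intervals with $|\mu_I|<\kappa/2$ has measure at most $2\omega(h)/\kappa$. Fix $h$ so small that $\beta^\top X$ falls in these two sets with probability at most $\kappa/2$. There are $2K/h$ intervals, so with $\kappa_1=\kappa/(8K)$ one of them satisfies
$$
|\mu_I|\ge\kappa/2,\qquad\int_I|f'-\mu_I|\le\varepsilon h,\qquad P(T=1,\beta^\top X\in I)\ge2\kappa_1h. \tag{B.3}
$$
Take this $I$, and let $\iota$ be the sign of $\mu_I$.

Let $\Delta=\beta-u$, $d=\|\Delta\|\in(0,1/2]$, and $U_t=(u+t\Delta)^\top X$ for $t\in[0,1]$. Each $U_t$ has density at most $C$. If exactly one of $U_0,U_t$ lies in $I$, then either $|\Delta^\top X|>\sqrt d$ or $U_0$ is within $\sqrt d$ of an endpoint of $I$. This has probability at most $C\sqrt d$. Choose $\eta_0\le1/2$ so that $C\sqrt{\eta_0}\le h\min(\varepsilon,\kappa_1)$, and let $d\le\eta_0$.

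*The leading term.* By Cauchy–Schwarz over the $m$ cells and (B.3),
$$
E^\circ(T_1T_2)\ge h^{-2}P(T=1,U_0\in I)^2\ge\kappa_1^2 .
$$
Since $\langle\Delta,u\rangle=-d^2/2$, (A.2) shows that the conditional variance of $\Delta^\top D$ is at least $d^2/\Lambda$. Thus $E^\circ1\{|\Delta^\top D|\le td\}\le Ct$ for all $t>0$. Taking $t=\kappa_1^2/(2C)$ gives
$$
E^\circ[T_1T_2(\Delta^\top D)^2]\ge cd^2. \tag{B.4}
$$

*The remainder.* Write $f(\beta^\top X_1)-f(\beta^\top X_2)=\mu_I\Delta^\top D+e$, where
$$
e=f(u^\top X_1)-f(u^\top X_2)+r(X_1)-r(X_2),\qquad r(X)=\Delta^\top X\int_0^1\{f'(U_t)-\mu_I\}\,dt .
$$
Since $I\subset[-K,K)$, we have $E[1\{U_0\in I\}(\Delta^\top X)^4]\le Chd^4$. Also,
$$
E[1\{U_0\in I\}|f'(U_t)-\mu_I|^4]\le C\int_I|f'-\mu_I|+CP(U_0\in I,U_t\notin I)\le C\varepsilon h .
$$
Cauchy–Schwarz and (B.2) give $E^\circ r(X_1)^2\le C\varepsilon^{1/2}d^2$. Hence $(E^\circ e^2)^{1/2}\le C(\varepsilon^{1/4}d+1/m)$. Together with (B.4),
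$$
\iota\langle G_{I,m}(u),\Delta\rangle\ge(\kappa/2)cd^2-C(\varepsilon^{1/4}d+1/m)d .
$$
Choosing $\varepsilon$ small proves (b). ∎

### B.3. Proof of Lemma 2.3

By reflection, assume $d(u)=\|u-\beta\|$. For large $M$, some $\phi\in\mathcal F_M$ is within $C2^{-M}$ of $f$ on $[-M,M)$. The region outside contributes at most $Ce^{-cM^2}$ to the mean squared error. Also $E\{f(u^\top X)-f(\beta^\top X)\}^2\le Cd(u)^2$. This proves (a), after enlarging $C$ to cover small $M$.

For (b), let $\mathcal Z=\{g'\ne0\}$. A Lipschitz function has zero derivative almost everywhere on each level set. So the finite measure $P\{Z\in\mathcal Z,\ g(Z)\in\cdot\}$ has no atoms, and
$$
\chi(\varepsilon):=\sup_yP\{Z\in\mathcal Z,\ |g(Z)-y|\le\varepsilon\}\to0\quad\text{as }\varepsilon\to0 .
$$
The density of $(u^\top X,Z)$ with respect to the product of its marginals has second moment $(1-\rho^2)^{-1}\le\Lambda^2/\eta$. By Cauchy–Schwarz,
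$$
P\{Z\in\mathcal Z,\ |g(Z)-\phi(u^\top X)|\le\varepsilon\}\le\Lambda\{\chi(\varepsilon)/\eta\}^{1/2}.
$$
Choose $\varepsilon$ to make this at most $\kappa/2$. By (A.1), part (b) holds with $c_\eta=\varepsilon^2\kappa/2$. ∎

## Appendix C: Proof of Theorem 3.1

Constants are chosen in the following order: a small $\eta_1\le\eta_0$, then $M_0$, and then, given $M$, the constant in the sample size condition. In particular, $\epsilon_n$ may be assumed smaller than any prescribed positive function of $M$.

**Controlling the sampling errors.** Since $N\le C_M\log n\le C_Mp$, each step has $Q\le C_Mp^{k+1}$ and $B\le C_M\log p$. The vectors used in a round are independent of its batch. By Appendix A and a union bound, with probability at least $1-1/p$ every median is within two block standard deviations of its target. We work on this event.

The variables averaged in Step 1 and in the scores have variance at most $C_M$. The plug-in polynomials are Lipschitz near the true moments, because $E(u^\top X)^2\ge1/\Lambda$. All tensor entries and scores therefore have error at most $C_M\sqrt{(\log p)/n}$. Under the sample size condition, these errors are at most $\lambda_j$ and $1/M$, respectively.

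Let $\Phi$ be the $l$th coordinate of the kernel defining $G_{I,m}(u)$, with $I\in\mathcal I_M$. Then $E\Phi^2\le C_Mm$. Given the first observation, the mean of $\Phi$ is bounded by $C_M(1+|Y_1|)(1+|e_l^\top X_1|)$, which has bounded second moment. Hoeffding's variance formula shows that the block U-statistic has variance at most $C_M/m$. Hence
$$
\|\widehat G_{I,m}(u)-G_{I,m}(u)\|_\infty\le C_Mm^{-1/2}. \tag{C.1}
$$

**Step 1 finds a vector within $\eta_1$ of $\beta$.** At the start of a round, let $u$ maximize $a_0=\langle u,\beta\rangle$ over the list. Then $a_0\ge0$. Suppose $a_0\le1-\eta_1^2/2$. Let $A$ be the tensor given by Lemma 2.1(b) with $\eta=\eta_1^2/2$, and let $\beta_\perp=\beta-a_0u$.

Entrywise, $|\widetilde A|\le2|A|$ and $|\widetilde A-A|\le3\lambda_j$. Moreover, $\|\beta\|_1\le\sqrt s$ and $\|\beta_\perp\|_1\le2M^3\sqrt s$. By Lemma 2.1, $\|\widetilde A\|^2\le C$ and, for large $M$,
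$$
\|\widetilde A^\top\beta_\perp\|\ge|\langle\widetilde A,\beta_\perp\otimes\beta^{\otimes(j-1)}\rangle|\ge c_\eta-6/M\ge c_\eta/2 .
$$
Squared singular values beyond the $M$th are at most $C/M$. The left singular vectors $v_i$ therefore satisfy
$$
c_\eta^2/4\le C\max_{i\le M}\langle v_i,\beta_\perp\rangle^2+C/M .
$$
So some leading $v$ has $|\langle v,\beta_\perp\rangle|\ge c'$, where $c'>0$ does not depend on $M$.

For the appropriate sign, $z=u\pm M^{-1}(v-\langle u,v\rangle u)$ satisfies $\langle z,\beta\rangle\ge a_0+c'/M$ and $\|z\|\le1+M^{-2}$. Entries discarded from $z$ are at most $2/\sqrt{\bar s}$ in absolute value. For large $M$,
$$
\langle\mathcal P(z),\beta\rangle\ge\frac{a_0+c'/M-2M^{-3}}{1+M^{-2}}\ge a_0+M^{-2}.
$$
After $M^2$ rounds the list thus contains $u_0$ with $\langle u_0,\beta\rangle>1-\eta_1^2/2$, that is, $\|u_0-\beta\|<\eta_1$.

**Step 2 produces an accurate candidate.** Follow the sequence started at this $u_0$, with $(I,\iota)$ from Lemma 2.2(b). In round $t$, write $u=u_{t-1}$, $d=\|u-\beta\|$, $G=G_{I,m_t}(u)$ and
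$$
r_t=\sqrt{2\bar s}\,\|\widehat G-G\|_\infty+1/m_t .
$$
By (C.1) and $\gamma^{N-1}>\epsilon_n$,
$$
r_t\le C_M\epsilon_n\gamma^{-(N-t)/2}\le C_M\epsilon_n^{1/2}. \tag{C.2}
$$
If $d\le\eta_1$, Lemma 2.2 gives, for large $M$,
$$
\|u+\iota G/M-\beta\|^2\le d^2-\frac{2cd^2}{M}+\frac{Cd}{Mm_t}+\frac{C(d+1/m_t)^2}{M^2}\le\Big(1-\frac cM\Big)d^2+\frac C{m_t^2}.
$$
Let $z=u+\iota\widehat G/M$. For every $J$ with $|J|\le2\bar s$, it follows that $\|(z-\beta)_J\|\le\{1-c/(2M)\}d+Cr_t$. Since $u$ is $\bar s$-sparse, $\|z^\flat\|\ge\|z_{\operatorname{supp}u}\|\ge1-C(d+r_t)/M$. By (A.3),
$$
\|u_t-\beta\|\le\Big\{1+\frac{C(d+r_t)}M\Big\}(1+2M^{-3})\Big\{\Big(1-\frac c{2M}\Big)d+Cr_t\Big\}.
$$
The constants here do not depend on $\eta_1$. For $\eta_1$ small, $M$ large and $r_t\le\eta_1$, the right side is at most $\gamma d+Cr_t$.

By (C.2) we may assume that $r_t\le\eta_1$ and $Cr_t\le(1-\gamma)\eta_1$. All iterates then stay within $\eta_1$ of $\beta$. The resulting candidate $u^*$ satisfies
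$$
\|u^*-\beta\|\le\gamma^N+C_M\epsilon_n\sum_{t=1}^N\gamma^{(N-t)/2}\le C_M\epsilon_n .
$$

**Step 3 selects an accurate candidate.** By Lemma 2.3(a), $\mathcal E(u^*)\le1/M$. Hence $u^*$ is kept, and every kept candidate has $\mathcal E(u)\le6/M$. For large $M$, Lemma 2.3(b) then forces $d(u)\le\eta_0$.

Replacing $u$ by $-u$ only reflects the intervals, so Lemma 2.2(b) applies to every kept candidate. The vectors $\beta\pm u$ have at most $2\bar s$ nonzero entries. Lemma 2.2 and (C.1) therefore give
$$
c\,d(u)-C_M\epsilon_n\le\Gamma(u)\le C\,d(u)+C_M\epsilon_n .
$$
Since $\Gamma(\widehat\beta)\le\Gamma(u^*)$, part (a) follows.

**The exhaustive version.** Its first step has $B\le C_Ms\log p$, so all scores have error at most $C_M\epsilon_n\le1/M$. By Lemma 2.3(a), the minimizer has $\mathcal E(u)\le C/M$. By Lemma 2.3(b), $d(u)\le\eta_1$ for large $M$. The analysis of Steps 2 and 3 used only $n\ge C_Ms\log p$, which proves (b). ∎

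## Appendix D: Proof of Theorem 3.2

Condition on $\widehat\beta=u$ with $d(u)\le C_M\epsilon_n$, and allow $C$ to depend on $M$. By reflection, assume $d(u)=\|u-\beta\|$. Let $U=u^\top X$.

Given $U=t$ and $T=1$, the law of $X$ has density at most $1/\delta$ relative to its law given $U=t$. Hence
$$
|E(Y\mid U=t,T=1)-f(t)|\le Cb_n(1+|t|),\qquad\operatorname{Var}(Y\mid U=t,T=1)\le C .
$$
Let cell $i$ have center $t_i$, probability $p_i$, and $N_i$ complete cases. Given the values of $(T,U)$, the nonempty cell means are independent, with bias at most $Cb_n(1+|t_i|)$ and variance at most $C/N_i$. The count $N_i$ is binomial with mean at least $cnp_i$. So $E[1\{N_i>0\}/N_i]$ and $P(N_i=0)$ are both at most $C/(np_i)$. For $j=0,1$,
$$
E\Big|\int t^j(\widehat f-f)\,dP_U\Big|\le Cb_n+C\Big\{\sum_i\frac{p_i(1+t_i^2)}n\Big\}^{1/2}+C\sum_i(1+t_i^2)\min(p_i,1/n).
$$
The middle term is $O(n^{-1/2})$. In the last sum, cells with $|t_i|\le C\sqrt{\log n}$ contribute at most $C(\log n)^{3/2}/(nb_n)\le Cb_n$, and the others contribute $O(1/n)$.

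Also $E\int(1+t^2)\widehat f^{\,2}dP_U\le C$, so averaging over the third part adds $O_P(n^{-1/2})$. Finally, $E\{U^jf(U)\}$ and $EU^2$ differ from $E\{(\beta^\top X)^jY\}$ and $\nu^2$ by at most $Cd(u)$. Since $\nu^2\ge1/\Lambda$, the result follows. ∎

## Appendix E: Proof of Theorem 4.1

Let $J$ be the size of the common support of two independent draws $v,v'$, and let $r=\langle v,v'\rangle=J/(s-1)$. With $a=\alpha/(2+\alpha)$, a union bound gives
$$
P(J\ge j\mid v)\le(s^2/p)^j\le p^{-aj}. \tag{E.1}
$$
Under $P_v$, put $W=v^\top X$, $h_j=H_j/\sqrt{j!}$, $\zeta_j(V)=E\{h_j(W)\mid V\}$ and $\varsigma_j=E\zeta_j(V)^2\le1$. By (1.1), $\zeta_j=0$ on $\{T=1\}$ for $1\le j<k$. The same holds on $\{T=0\}$, because $E\{(1-w)h_j(W)\mid e_1^\top X\}=0$. Thus $\varsigma_0=1$ and $\varsigma_1=\dots=\varsigma_{k-1}=0$.

**Likelihood ratios.** By Assumption 4.1, the conditional laws of $(T,TY)$ given $(e_1^\top X,W)=(x,t)$ have densities $\mathsf p(\cdot\mid x,t)$ with respect to one $\sigma$-finite measure. Let $\mathsf p(\cdot\mid x)$ be their Gaussian average over $t$. Then $L_v=dP_v/dP_0$ is the ratio of these two densities at $t=v^\top X$.

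Let $W,W'$ be conditionally independent copies given $V$. For $r\le1/2$, Mehler's formula gives
$$
E_0(L_vL_{v'})=E\sum_{j\ge0}r^jh_j(W)h_j(W')=\sum_{j\ge0}\varsigma_jr^j\le1+2r^k .
$$
The interchange is valid because $E|h_j(W)h_j(W')|\le1$.

Let $\widetilde L_v=L_v1\{|\beta_v^\top X|\le\sqrt{2k\log s}\}$, so that $E_0(L_v-\widetilde L_v)\le s^{-k}$. On the truncation event, Assumption 4.1 gives $\mathsf p(\cdot\mid x,t)\le\bar{\mathsf p}$ for a function with $\int\bar{\mathsf p}\le s^C$. The average over $t$ of the truncated $\mathsf p(\cdot\mid x,t)^2$ is thus at most $\bar{\mathsf p}\,\mathsf p(\cdot\mid x)$. Hence $E_0\widetilde L_v^2\le\int\bar{\mathsf p}\le s^C$, and
$$
E_0\{(\widetilde L_v-1)(\widetilde L_{v'}-1)\}\le
\begin{cases}2r^k+2s^{-k}&\text{if }r\le1/2,\\ s^C&\text{always.}\end{cases} \tag{E.2}
$$

**Part (a).** For small $c$, the condition $1\le n\le c(s/\ell)^k$ implies $\ell\le(s-1)/2$ and $s^{-k}\le n^{-1/2}/2$.

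Fix a query $\psi$, and suppose the set of $v$ with $E_v\psi-E_0\psi>n^{-1/2}$ has probability $\mu>0$. On this set, $E_0\{(\widetilde L_v-1)\psi\}\ge n^{-1/2}/2$. Average over the set and apply Cauchy–Schwarz, (E.1) and (E.2):
$$
\frac1{4n}\le2\Big(\frac{\ell}{s-1}\Big)^k+2s^{-k}+\frac{s^Cp^{-a\ell}}\mu .
$$
The first two terms sum to at most $1/(8n)$ when $c$ is small. So $\mu\le8ns^Cp^{-a\ell}\le p^{-a\ell/2}$ for large $\ell$. The same bound holds for $-\psi$.

Let the oracle answer $E_0\psi$ whenever this is valid, and $E_v\psi$ otherwise. Fix the algorithm's random seed, and consider its run on the answers $E_0\psi$. If it makes at most $p^{a\ell/4}$ queries, this is also its run under $P_v$, except for a set of $v$ of probability at most $2p^{-a\ell/4}$.

The output $\widetilde\beta$ of this run does not depend on $v$, so $E|\langle\widetilde\beta,v\rangle|\le\sqrt{s/p}$. However, $\langle\beta_v,v\rangle=\sqrt{1-\rho^2}$. For large $s$, we get $d(\widetilde\beta)\ge\frac12\sqrt{1-\rho^2}$ with probability at least $1/2$ over $v$ and the seed. The same then holds for some fixed $v$.

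**Part (b).** On polynomials in the covariates other than the first, expectation under $P_v$ is represented in $L_2(P_0)$ by the components $\zeta_j(V)h_j(v^\top X)$, $j\ge0$. As in Kunisky, Wein and Bandeira (2019), Hermite orthogonality and Cauchy–Schwarz give
$$
(\bar E\Phi-E_0\Phi)^2\le\operatorname{Var}_0\Phi\cdot E_{v,v'}\sum_{1\le j_1+\dots+j_n\le\ell}\ \prod_{i=1}^n\varsigma_{j_i}r^{j_i}.
$$
Let $K=\lceil(k+1)/a\rceil$. The sum vanishes when $J=0$. When $J\le K\ell$, it is at most $(1+2r^k)^n\le e$, provided $c$ is small. It is always at most $(n+1)^\ell\le p^{k\ell}$. By (E.1), its expectation is at most $ep^{-a}+p^{-\ell}$, which proves (b). ∎

## Appendix F: Proof of Theorem 5.1

Any mask is an admissible PS in the model with $X=(U,W)$, $\Sigma=I_2$ and $\beta=(\rho,\sqrt{1-\rho^2})$. So Lemmas 2.2 and 2.3 apply with $u=e_1$. By reflecting $U$, we may take $\rho\ge0$.

Let $y(U)=E\{wg(Z)\mid U\}/E(w\mid U)$, with $0/0=0$. For a mask of order $j$, (1.1) implies that
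$$
w\{g(Z)-y(U)\}\ \text{ is orthogonal, given $U$, to all polynomials in $W$ of degree at most } j. \tag{F.1}
$$
By Lemma 2.3(b), this variable cannot vanish almost surely.

**Part (a).** A mask of order one gives $E(TW\mid U)=E(TYW\mid U)=0$. The second coordinate of $G_{I,m}(e_1)$ then vanishes, and the first is $O(1/m)$. Letting $m\to\infty$ in Lemma 2.2(b) shows that $\|\beta-e_1\|>\eta_0$. So $\rho$ is bounded away from one over all masks.

If masks of every order existed, the compactness argument of Appendix B.1 would produce a single mask of all orders. By (F.1) and completeness of the Hermite polynomials, $w\{g(Z)-y(U)\}=0$ almost surely. This is a contradiction, so $k^*<\infty$.

If $\delta=1$, then $w\equiv1$. A mask with $\rho\ne0$ would make the derivative of a Gaussian smoothing of $g$ vanish, forcing $g$ to be constant. For $\rho=0$, condition (1.1) reads $E\{H_j(Z)\mid Y\}=0$. Hence $k^*$ is the generative exponent.

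**Part (b).** Suppose a mask of order $j$ exists. Given $U$, the function $g(Z)-y(U)$ changes sign at most $j$ times in $W$. So its product with some nonzero polynomial of degree at most $j$ is nonnegative. By (F.1), $w\{g(Z)-y(U)\}=0$ almost surely, a contradiction.

**Part (c).** Let $\varphi$ be the standard normal density. Then $E(ZY)=Eg'(Z)=\int_0^1\{\varphi(z)-\varphi(z/2)\}\,dz<0$. By (b), $k^*\le2$, so it remains to decide when a mask of order one exists.

If $\rho>0$, then on $\{\rho U>1\}$ the inequality $g(Z)<1$ forces $W<0$. Thus $E\{wW(1-Y)\mid U\}<0$ there, and no mask exists.

If $\rho=0$, we may average over $U$ and take $w=w(Z)$. Gaussian convolution is injective on finite signed measures, so (1.1) is equivalent to $E\{w(Z)Z\mid g(Z)\}=0$. Explicitly,
$$
w(y)=\tfrac14e^{3y^2/8}\,w(-y/2)\ \text{ for a.e. }y\in(0,1),\qquad\int_1^\infty zw\varphi\,dz=\int_{-\infty}^{-1/2}|z|w\varphi\,dz .
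$$
Letting $y\downarrow0$ shows that $\delta\le1/4$ is necessary. Conversely, set $w=e^{-3/8}$ on $(-\infty,-1/2)$, $w(y)=e^{3y^2/8}/4$ on $(0,1)$, and $w=1$ elsewhere. This solves both equations and takes values in $[1/4,1]$.

**Part (d).** Choose smooth compactly supported $\chi_1,\dots,\chi_j$ with $E\{\chi_i(Z)H_l(Z)\}=1\{i=l\}$ for $1\le i,l\le j$. Start from the two functions
$$
\tfrac12\cos(\omega z)\qquad\text{and}\qquad\tfrac12\tanh(z)\cos(\omega z).
$$
Subtract linear combinations of the $\chi_i$ to obtain functions $\phi_1$ and $\phi_2$ orthogonal to $H_1,\dots,H_j$. By the Riemann–Lebesgue lemma, the corrections tend to zero uniformly as $\omega\to\infty$. Thus $|\phi_1|,|\phi_2|\le1$ for large $\omega$.

With $a=(1-\delta)/2$, put
$$
w=\frac{1+a\phi_2}{1+a}\in[\delta,1],\qquad g=\frac{\phi_1}{2(1+a\phi_2)}\in[-1,1],
$$
and let $Y\in\{-1,1\}$ have conditional mean $g(Z)$. The function $g$ is Lipschitz. Both $w$ and $wg$ are orthogonal to $H_1,\dots,H_j$. Since $Y$ is binary, $(0,w)$ is a mask of order $j$.

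Finally, let $x=(a/2)\tanh Z$, and let $\Theta$ be uniform on $[0,2\pi]$ and independent of $Z$. As $\omega\to\infty$,
$$
E\{Zg(Z)\}\to\frac14E\,\frac{Z\cos\Theta}{1+x\cos\Theta}=-\frac14E\,\frac{Zx\cos^2\Theta}{1-x^2\cos^2\Theta}\le-\frac a{16}E(Z\tanh Z).
$$
A large fixed $\omega$ gives the claim with $c_0=E(Z\tanh Z)/64$. ∎

## References

Ahn, H. and Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *J. Econometrics* 58.

Alquier, P. and Biau, G. (2013). Sparse single-index model. *J. Mach. Learn. Res.* 14.

Chakrabortty, A., Lu, J., Cai, T. T. and Li, H. (2019). High dimensional M-estimation with missing outcomes: A semi-parametric framework. arXiv preprint.

Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2025). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. *ICLR*; arXiv:2606.15219.

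Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2022). Convergence guarantee for the sparse monotone single index model. *Electron. J. Stat.* 16.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Tight sample complexity for efficiently learning Gaussian multi-index models. *NeurIPS*.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv preprint.

Diakonikolas, I., Kane, D. M., Pittas, T. and Zarifis, N. (2024). Statistical query lower bounds for learning truncated Gaussians. *COLT*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

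Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62.

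Radchenko, P. (2015). High dimensional single index models. *J. Multivariate Anal.* 139.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

Yang, Z., Balasubramanian, K. and Liu, H. (2017). High-dimensional non-Gaussian single index models via thresholded score function estimation. *ICML*.
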